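# A note on the asymptotic equivalence of V and U statistics: an exact criterion for fixed order and sufficient conditions for growing order

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a necessary and sufficient condition for a V statistic and the U statistic with the same kernel to be asymptotically equivalent at any prescribed rate. The observations are i.i.d., the order is fixed, and the symmetric kernel may depend on $n$ and need not have any moments. The condition comes from a two-sided finite sample bound. For orders that grow with $n$ we give two sufficient conditions, each the weakest possible among those that depend on the same marginal distributions. Two examples from regression with independent symmetric errors yield exact restrictions on a bandwidth and on a subsample size.

**Keywords** U statistics · V statistics · truncation · heavy tails · growing order

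## 1 Introduction

A standard way to study a V statistic $v_n$ is to replace it by the U statistic $u_n$ with the same kernel, to which the theory of Hoeffding (1948) applies. For a fixed kernel, Bönner and Kirschner (1977) and Serfling (1980) justify this under moment assumptions. Martins-Filho and Yao (2006) let the kernel $\psi_n$ depend on the sample size. For fixed order $k$ they prove that $u_n-v_n=o_p(n^{-1/2})$ if
$$E\psi_n^2(Z_{i_1},\dots,Z_{i_k})=o(n)\quad\text{for all }i_1,\dots,i_k,\tag{1}$$
and they remark that $o(n^{2(k-d)-1})$ is enough for tuples with $d<k$ distinct indices. Yao and Martins-Filho (2015) bound U statistics with such kernels through the H-decomposition. Shieh (1994) and Zhou, Mentch and Hooker (2021) obtain equivalence results for $k=o(n^{1/4})$. See also RoyChowdhury and Lam (2026) for bounded kernels.

These conditions are sufficient, but they can be far from necessary. Take the smoothed average of regression errors
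$$T_n=\frac1{n^2h_n}\sum_{i=1}^n\sum_{j=1}^nK\Big(\frac{x_i-x_j}{h_n}\Big)\varepsilon_j .$$
If $K(0)\ne0$, condition (1) requires a finite error variance and $nh_n^2\to\infty$. For symmetric errors independent of the regressors, we shall see that the exact requirement under a finite variance is $nh_n\to\infty$. Equivalence can also hold when the errors have no mean.

In this note we determine exactly when equivalence holds for i.i.d. observations and fixed $k$. Theorem 1 evaluates $E\min\{1,a^2(v_n-u_n)^2\}$, up to constants depending only on $k$, by finitely many truncated integrals of the kernel. It applies to every symmetric kernel, every $a>0$ and every $n\ge2k$. Theorems 2 and 3 allow any order $2\le k\le n$. They give sufficient conditions that cannot be weakened without further information about the kernel. In particular, Theorem 3 gives the weakest replacement for (1) that depends only on the marginal distributions of the variables $|\psi_n(Z_{i_1},\dots,Z_{i_k})|$.

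Theorem 1 is an analogue of the degenerate convergence criterion for independent sums (Gnedenko and Kolmogorov 1954). The closest work we know of is that of Zhang (1999) and Latała and Zinn (2000), who characterize the strong law for U statistics with nonnegative or randomly signed kernels. Klass and Nowicki (1997), Giné, Latała and Zinn (2000) and Rzeszut (2019) give related two-sided moment bounds. The additional difficulty here is that $v_n-u_n$ has a signed kernel, and truncation changes the cancellations among its values.

Section 2 contains the general results, Sect. 3 the regression examples, and Sect. 4 a short conclusion.

## 2 Conditions for the asymptotic equivalence of U and V statistics

Let $Z_1,Z_2,\dots$ be i.i.d. with values in a measurable space $\mathcal Z$. Their distribution may depend on $n$. A kernel of order $k$ is a symmetric measurable function $g:\mathcal Z^k\to\mathbb R$. Write $[n]=\{1,\dots,n\}$, $Z_I=(Z_i)_{i\in I}$ and $M=\binom nk$, and let
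$$U_n(g)=M^{-1}\sum_{I\subset[n],\,|I|=k}g(Z_I).$$
For a kernel $\psi_n$ of order $k\ge2$, the two statistics are
$$u_n=U_n(\psi_n),\qquad v_n=n^{-k}\sum_{i_1,\dots,i_k\in[n]}\psi_n(Z_{i_1},\dots,Z_{i_k}).$$

Let $D$ be the number of distinct values among $k$ independent uniform draws from $[n]$, and put $p_d=P(D=d)$. Let $\psi_{n,d}(z_1,\dots,z_k)$ be the average of $\psi_n(z_{\omega(1)},\dots,z_{\omega(k)})$ over the maps $\omega:[k]\to[k]$ that take exactly $d$ values. A tuple with $d$ distinct indices lies in $\binom{n-d}{k-d}$ of the sets $I$. Hence $U_n(\psi_{n,d})$ is the average of $\psi_n$ over all such tuples, and
$$v_n-u_n=U_n(\delta_n),\qquad\delta_n=\sum_{d=1}^{k-1}p_d(\psi_{n,d}-\psi_n).\tag{2}$$
This is the representation of a V statistic used by Zhou, Mentch and Hooker (2021). For $k=2$,
$$\delta_n(z_1,z_2)=\frac{\psi_n(z_1,z_1)+\psi_n(z_2,z_2)-2\psi_n(z_1,z_2)}{2n}.$$

We measure size by $\rho(X)=E(1\wedge X^2)$, so that $X_n=o_p(1)$ exactly when $\rho(X_n)\to0$. Note that
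$$\rho(X+Y)\le2\rho(X)+2\rho(Y),\qquad|\rho(X)-\rho(Y)|\le P(X\ne Y).$$
Omitted arguments under an expectation are $Z_1,Z_2,\dots$. For a bounded kernel $g$ of order $k$ and $0\le t\le k$, put
$$\Pi_tg(z_1,\dots,z_t)=Eg(z_1,\dots,z_t,Z_{t+1},\dots,Z_k),\qquad N_t(g)=n^{-t}E(\Pi_tg)^2.$$
We set $\Pi_kg=g$ for unbounded $g$ as well. We use two variance bounds of Hoeffding (1948):
$$\operatorname{Var}U_n(g)\le\frac kn\operatorname{Var}g,\qquad\operatorname{Var}U_n(g)\le C\sum_{t=1}^kN_t(g),\tag{3}$$
where $C$ depends only on $k$. The following standard facts will also be needed.

**Lemma 1** *All families of random variables below are finite.*

*(a) If $W\ge0$, $\mu=EW<\infty$ and $EW^2\le A(\mu+\mu^2)$ with $A\ge1$, then $E(1\wedge W)\ge(1\wedge\mu)/(3A)$.*

*(b) If $W_i\ge0$ are pairwise independent, then $E(1\wedge\sum W_i)\ge\frac13\big(1\wedge\sum E(1\wedge W_i)\big)$.*

*(c) If $X_i$ are independent and symmetric, then $\rho(\sum X_i)\ge\frac1{27}\big(1\wedge\sum\rho(X_i)\big)$.*

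*(d) If the $Z_i$ are uniform on $[0,1]$, the fractional parts $\{Z_{i_1}+\dots+Z_{i_k}\}$, $i_1\le\dots\le i_k$, are uniform and pairwise independent.*

*Proof* The Cauchy–Schwarz inequality gives $\mu^2\le E\big(W/(1+W)\big)\,E(W+W^2)$, which implies (a). For (b), apply (a) to $\sum(1\wedge W_i)$ with $A=1$. For (c), condition on the $|X_i|$ and apply (a) to $(\sum X_i)^2$ with $A=3$. Then apply (b) to the $X_i^2$.

In (d), the multiplicity vectors of two different tuples are distinct and have the same sum, so they are linearly independent. Every nonconstant Fourier coefficient of the joint distribution of the two fractional parts therefore vanishes. □

We now define the quantity that decides equivalence. The first ingredient is a version of the truncation of Latała and Zinn (2000). Given a kernel $f\ge0$ of order $j$, $1\le j\le k$, we declare certain tuples of lengths $j,j-1,\dots,1$ to be *heavy*.

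A tuple $z\in\mathcal Z^j$ is heavy if $f(z)>1$, and we put $f_j=1\wedge f$. Suppose that lengths $r+1,\dots,j$ have been treated. For $r<s\le j$ and $z\in\mathcal Z^s$, let $\chi_{r,s}(z)$ indicate that $z$ has no heavy subtuple of length strictly between $r$ and $s$. Put
$$\lambda_r(x)=\sum_{s=r+1}^jn^{s-r}\,E\big[(f_s\chi_{r,s})(x,Z_{r+1},\dots,Z_s)\big],\qquad x\in\mathcal Z^r.\tag{4}$$
If $r\ge1$, call $x$ heavy when $\lambda_r(x)>1$, and let $f_r$ be the indicator of the heavy tuples of length $r$. At $r=0$ we obtain a number, $\Lambda(f)=\lambda_0$. For a tuple of any length, let $\chi_f$ indicate that none of its subtuples, itself included, is heavy.

Now let $g$ be any kernel of order $k$. Start from $g_k=g$ and define, for $j=k,\dots,1$,
$$f^{(j)}=(n^{-j}\Pi_jg_j)^2,\qquad\Lambda_j=\Lambda(f^{(j)}),\qquad g_{j-1}=g_j\chi_{f^{(j)}}.$$
Finally, put
$$\Lambda_0=(Eg_0)^2,\qquad\Gamma_n(g)=\Lambda_0+\Lambda_1+\dots+\Lambda_k .$$
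Since $|g_j|\le n^k$ for $j<k$, all these integrals exist.

For example, when $k=2$ let $B=\{z:nE(1\wedge n^{-4}g^2(z,Z_2))>1\}$. Then $g_1=g\,1\{|g|\le n^2,\ z_1,z_2\notin B\}$ and
$$\begin{aligned}\Gamma_n(g)={}&nP(Z_1\in B)+n^2E\big(1\wedge n^{-4}g^2;\ Z_1,Z_2\notin B\big)+nE\big(1\wedge n^{-2}(\Pi_1g_1)^2\big)\\&+\Big[E\big(g_1;\ |\Pi_1g_1(Z_1)|\le n,\ |\Pi_1g_1(Z_2)|\le n\big)\Big]^2.\end{aligned}$$

**Theorem 1** *For each $k\ge2$ there is a constant $C_k$ such that, for every distribution of $Z_1$, every $n\ge2k$ and every kernel $g$ of order $k$,*
$$C_k^{-1}\big(1\wedge\Gamma_n(g)\big)\le\rho\big(U_n(g)\big)\le C_k\big(1\wedge\Gamma_n(g)\big).\tag{5}$$
*In particular, for fixed $k$, arbitrary kernels $\psi_n$ and arbitrary $a_n>0$,*
$$a_n(v_n-u_n)=o_p(1)\quad\text{if and only if}\quad\Gamma_n(a_n\delta_n)\to0 .$$

*Proof* By (2) it suffices to prove (5). Throughout, $c$ and $C$ are positive constants depending only on $k$. We obtain three estimates and then combine them.

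*Step 1: nonnegative kernels.* We show that for $f\ge0$ of order $j$,
$$1\wedge\Lambda(f)\le C\,E\Big(1\wedge\sum_{J\subset[n],\,|J|=j}f(Z_J)\Big).\tag{6}$$
The second moment argument is that of Latała and Zinn (2000). Take independent copies $(Z^1_i)_{i\le n},\dots,(Z_i^j)_{i\le n}$ of the sample, and let
$$F_r(x)=\sum_{i_{r+1},\dots,i_j\in[n]}f(x,Z^{r+1}_{i_{r+1}},\dots,Z^j_{i_j}),\qquad x\in\mathcal Z^r.$$
We prove by downward induction on $r=j-1,\dots,0$ that
$$E(1\wedge F_r(x))\ge c\,(1\wedge\lambda_r(x))\quad\text{for all }x.\tag{7}$$

Choose $s$ for which the term in (4) is largest, and call that term $\mu$. Thus $\mu\ge\lambda_r(x)/k$. Put $\phi=f_s\chi_{r,s}$ and
$$W=\sum_{i_{r+1},\dots,i_s\in[n]}\phi(x,Z^{r+1}_{i_{r+1}},\dots,Z^s_{i_s}),$$
so that $EW=\mu$.

For $r<t\le s$ we have $n^{s-t}\Pi_t\phi\le1$ everywhere. This is clear for $t=s$. For $t<s$, $\Pi_t\phi(y)$ vanishes if $y$ is heavy. Otherwise $\chi_{r,s}\le\chi_{t,s}$ gives $n^{s-t}\Pi_t\phi(y)\le\lambda_t(y)\le1$.

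In the expansion of $EW^2$, the pairs of multi-indices that agree in no position contribute at most $\mu^2$. Those that agree exactly in a given set of $t-r\ge1$ positions contribute at most
$$n^{s-r}n^{s-t}E\big[(\Pi_t\phi)^2(x,Z_{r+1},\dots,Z_t)\big]\le\mu .$$
Hence $EW^2\le\mu^2+2^k\mu$, and Lemma 1(a) gives $E(1\wedge W)\ge c(1\wedge\mu)$.

If $s=j$, then $F_r(x)\ge W$ and (7) follows. This covers the initial case $r=j-1$. If $s<j$, then $W$ is integer valued, so $P(W\ge1)\ge c(1\wedge\mu)$. On this event let $y$ be the first tuple counted by $W$. It is heavy, and $F_r(x)\ge F_s(y)$. The samples $s+1,\dots,j$ are independent of those that determine $W$ and $y$. Conditioning on the latter and applying (7) at level $s$ completes the induction.

To pass from $F_0$ to (6), divide each of the $j$ samples into at most $2j$ blocks of size at most $\lfloor n/j\rfloor$. This splits $F_0$ into at most $(2j)^j$ sums, each distributed as a subsum of $\sum_Jf(Z_J)$. Subadditivity of $x\mapsto1\wedge x$ gives (6).

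*Step 2: the effect of truncation.* Call a heavy tuple *minimal* if none of its proper subtuples is heavy. By (4),
$$\Lambda(f)=n^jE(f\chi_f)+\sum_{s=1}^jn^sP\big((Z_1,\dots,Z_s)\text{ is minimal}\big).\tag{8}$$
Every heavy tuple contains a minimal one. The probability that $Z_1,\dots,Z_n$ contains a heavy subtuple is therefore at most $\Lambda(f)$.

Suppose that $\Lambda(f)\le1$. Then for $0\le r\le s$ and $x\in\mathcal Z^r$,
$$P\big((x,Z_{r+1},\dots,Z_s)\text{ is minimal}\big)\le n^{r-s}.\tag{9}$$
Only the case $r<s\le j$ needs proof. If $x$ is heavy, the probability is zero. Otherwise it is at most $n^{r-s}\lambda_r(x)\le n^{r-s}$.

We claim that for a bounded kernel $g$ of order $k$ and $1\le t\le k$,
$$N_t(g\chi_f)\le C\Big(n^{-t}E\big[\chi_f(\Pi_tg)^2\big]+\sum_{s=t+1}^kN_s(g)\Big).\tag{10}$$
Fix $y\in\mathcal Z^t$ and put $z=(y,Z_{t+1},\dots,Z_k)$. If $\chi_f(y)=0$, then $\Pi_t(g\chi_f)(y)=0$. If $\chi_f(y)=1$, then
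$$\chi_f(z)=\prod_{J\subset[k],\,J\not\subset[t]}\big(1-1\{z_J\text{ is minimal}\}\big).$$
Expand the product, multiply by $g(z)$ and take expectations. The empty product contributes $\Pi_tg(y)$. Every other term corresponds to sets $J_1,\dots,J_l$ and equals, up to sign,
$$E\big[\Pi_sg(z_T);\ z_{J_1},\dots,z_{J_l}\text{ are minimal}\big],$$
where $T=[t]\cup J_1\cup\dots\cup J_l$ and $s=|T|>t$.

Reveal the coordinates in $J_1,\dots,J_l$ in turn. By (9), a set that brings $e$ new coordinates is minimal with conditional probability at most $n^{-e}$. All $l$ sets are thus minimal with probability at most $n^{t-s}$. By the Cauchy–Schwarz inequality, the square of the term is at most
$$n^{t-s}E\big[(\Pi_sg)^2(y,Z_{t+1},\dots,Z_s)\big].$$
The number of terms is bounded in terms of $k$. Integrating over $y$ and multiplying by $n^{-t}$ proves (10).

*Step 3: from a signed sum to a sum of squares.* Let $g$ be any kernel of order $k$. For $J\subset[2n]$ with $|J|\le k$, let $A_J(g)$ be the average of $g(Z_I)$ over the $k$-sets $I$ with $J\subset I\subset[2n]$. We show that
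$$E\Big(1\wedge\sum_{|J|\le k}n^{-2|J|}A_J(g)^2\Big)\le C\rho\big(U_n(g)\big).\tag{11}$$
Giné and Zinn (1994) used randomization and hypercontractivity for a similar purpose. We randomize over subsets of fixed size. Hypercontractivity is known in that setting (Lee and Yau 1998), but we derive the case needed from the inequality of Bonami (1970). It states that a polynomial $S$ of degree at most $k$ in independent uniform signs satisfies $\|S\|_8\le7^{k/2}\|S\|_2$.

Let $Q$ be a uniformly chosen $n$-subset of $[2n]$, independent of the observations. With $I$ ranging over $k$-subsets of $[2n]$, put
$$S=M^{-1}\sum_{I\subset Q}g(Z_I),\qquad s_J=M^{-1}\sum_{I\supset J}g(Z_I),\qquad\sigma^2=\sum_{|J|\le k}s_J^2 .$$
Then $S$ has the distribution of $U_n(g)$. We now hold the observations fixed and write $E_Q$ for expectation over $Q$.

Given $2k$ points of $[2n]$, let $\pi_t$ be the probability that $t$ specified ones lie outside $Q$ and the others inside. Since $n\ge2k$, we have $\pi_t\ge(4k)^{-2k}$. Completing $I\cup I'$ to a set of $2k$ points takes $|I\cap I'|$ further points. Summing over their possible memberships in $Q$ gives
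$$P(I\cup I'\subset Q)=\sum_{J\subset I\cap I'}\pi_{|J|}.$$
Consequently
$$E_QS^2=\sum_J\pi_{|J|}s_J^2\ge c\sigma^2 .$$

Let $\eta_i=1$ for $i\in Q$ and $\eta_i=-1$ otherwise, and put $\eta_J=\prod_{i\in J}\eta_i$. Then $S=2^{-k}\sum_Js_J\eta_J$. Regard this as a polynomial on the whole cube $\{-1,1\}^{2n}$, and write $S^4=\sum_{|J|\le4k}d_J\eta_J$. Parseval's identity and Bonami's inequality give $(\sum d_J^2)^{1/2}\le7^{2k}\sigma^4$.

For the signs generated by $Q$ we have $\prod_i(1+x\eta_i)=(1-x^2)^n$. By exchangeability, $E_Q\eta_J=0$ for odd $|J|$, and
$$\sum_{|J|=2l}(E_Q\eta_J)^2=\binom nl^2\Big/\binom{2n}{2l}\le1 .$$
The Cauchy–Schwarz inequality now gives $E_QS^4\le C\sigma^4$. By Lemma 1(a), $E_Q(1\wedge S^2)\ge c(1\wedge\sigma^2)$. Finally, for $|J|=j$,
$$|s_J|=M^{-1}\binom{2n-j}{k-j}|A_J(g)|\ge n^{-j}|A_J(g)|.$$
Taking expectations proves (11).

*Step 4: combining the estimates.* Put $L_j=\Lambda_{j+1}+\dots+\Lambda_k$, so that $L_k=0$ and $L_{-1}=\Gamma_n(g)$. If $0\le j\le k$ and $L_j\le1$, then
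$$P\big(U_n(g_j)\ne U_n(g)\big)\le L_j,\qquad\sum_{t=j+1}^kN_t(g_j)\le CL_j.\tag{12}$$
The first bound follows from the observation after (8).

The second is empty for $j=k$. For $j=k-1$ it follows from $N_k(g_{k-1})=n^kE(f^{(k)}\chi_{f^{(k)}})\le\Lambda_k$. To pass from $j<k$ to $j-1$, apply (10) to $g_j$ and $f^{(j)}$ for each $t\ge j$. The first term in parentheses in (10) is at most $N_t(g_j)$ when $t>j$. When $t=j$ it is at most $\Lambda_j$, by (8). This proves (12).

If $\Gamma_n(g)\le1$, then (3) and (12) give
$$\rho(U_n(g))\le L_0+E\,U_n(g_0)^2\le L_0+\Lambda_0+CL_0 .$$
Since $\rho\le1$, this proves the upper bound in (5).

For the lower bound write $\rho_*=\rho(U_n(g))$, and fix $0\le j\le k$ with $L_j\le1$. By (12), $\rho(U_n(g_j))\le\rho_*+L_j$. If $|J|=j<k$, then conditionally on $Z_J$, $A_J(g_j)$ is a U statistic of order $k-j$ in at least $n$ observations, with mean $\Pi_jg_j(Z_J)$. Thus (3) and (12) imply
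$$E\sum_{J\subset[n],\,|J|=j}n^{-2j}\big(A_J(g_j)-\Pi_jg_j(Z_J)\big)^2\le C\sum_{t>j}N_t(g_j)\le CL_j .$$
For $j=k$ the left side is zero. Combining this with (11) for $g_j$, we obtain
$$E\Big(1\wedge\sum_{J\subset[n],\,|J|=j}\big(n^{-j}\Pi_jg_j(Z_J)\big)^2\Big)\le C(\rho_*+L_j).$$
It follows that $1\wedge\Lambda_j\le C(\rho_*+L_j)$, by (6) if $j\ge1$ and directly if $j=0$. Therefore
$$1\wedge L_{j-1}\le C\big(\rho_*+(1\wedge L_j)\big).$$
This inequality is trivial when $L_j>1$. Iterating it from $L_k=0$ gives $1\wedge\Gamma_n(g)\le C\rho_*$. □

To verify equivalence one may use any convenient truncation. The next corollary shows that, for fixed order, truncation followed by a second moment calculation proves every equivalence that is true.

**Corollary 1** *Let $k$ be fixed. Then $a_n(v_n-u_n)=o_p(1)$ if and only if there are symmetric measurable sets $G_n\subset\mathcal Z^k$, with $\delta_n$ bounded on $G_n$ for each $n$, such that*

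*(i) $P(Z_I\in G_n\text{ for all }I\subset[n]\text{ with }|I|=k)\to1$;*

*(ii) $a_n^2E\big(\Pi_t(\delta_n1_{G_n})\big)^2=o(n^t)$ for $t=0,\dots,k$.*

*Proof* Sufficiency follows from (2) and (3). For necessity, take $g=a_n\delta_n$ and let $G_n$ be the set on which all the $\chi_{f^{(j)}}$ equal one. Theorem 1 gives $\Gamma_n(g)\to0$. Then (i) follows from (8), and (ii) follows from (12) and $\Lambda_0\to0$. □

The projection result of Martins-Filho and Yao (2006, Corollary 1) has an exact form as well.

**Corollary 2** *Let $k$ be fixed and $E|\psi_n(Z_1,\dots,Z_k)|<\infty$. Let $\theta_n=E\psi_n$, let $\psi_{1n}(Z_1)=E(\psi_n\mid Z_1)$, and put*
$$\hat\psi_n(z_1,\dots,z_k)=\theta_n+\sum_{i=1}^k(\psi_{1n}(z_i)-\theta_n),\qquad\hat u_n=\theta_n+\frac kn\sum_{i=1}^n(\psi_{1n}(Z_i)-\theta_n).$$
*Then $\sqrt n(v_n-\hat u_n)=o_p(1)$ if and only if $\Gamma_n\big(\sqrt n(\delta_n+\psi_n-\hat\psi_n)\big)\to0$.*

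*Proof* We have $v_n-\hat u_n=U_n(\delta_n+\psi_n-\hat\psi_n)$, and (5) applies. □

The constant in Theorem 1 depends on $k$. The next two theorems have absolute constants, so they apply when $k$ grows at any rate up to $n$. We write $u_n^*$, $v_n^*$ and $\delta_n^*$ for the objects built from a kernel $\psi_n^*$ of order $k$ in uniform $[0,1]$ observations.

**Theorem 2** *Let $2\le k\le n$, $a>0$, $\tau=n/k$ and $Y=a\delta_n(Z_1,\dots,Z_k)$. Define*
$$\Theta_n=\big|E(Y;|Y|\le\tau)\big|+\tau^{-1}E(Y^2;|Y|\le\tau)+E(|Y|\wedge M;|Y|>\tau).$$
*Then $\rho(a(v_n-u_n))\le2\Theta_n$. Conversely, there is a kernel $\psi_n^*$ such that $a\delta_n^*$ has the distribution of $Y$ and*
$$\rho\big(a(v_n^*-u_n^*)\big)\ge c\,(1\wedge\Theta_n)^2,$$
*where $c>0$ is an absolute constant.*

*Proof* Split $a\delta_n=g'+g''$, where $g'$ keeps the values of modulus at most $\tau$. By (3), $\rho(U_n(g'))\le|Eg'|+\tau^{-1}Eg'^2$. By subadditivity, $\rho(U_n(g''))\le E(|g''|\wedge M)$. This proves the first assertion.

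For the converse, let $R$ be the supremum of $\rho(U_n(g))$ over kernels $g$ of order $k$ in uniform observations that have the distribution of $Y$. Kernels with any prescribed distribution exist, by Lemma 1(d) and the quantile transformation. Every such $g$ equals some $a\delta_n^*$ almost surely: take $\psi_n^*=-g/(a(1-p_k))$ on tuples with distinct entries and $\psi_n^*=0$ elsewhere.

It is therefore enough to prove $\Theta_n\le C\sqrt R$ when $R$ is below a small absolute constant. All constants in this proof are absolute. A uniform variable can be split into independent uniform variables, so we may attach further independent components to each observation.

Let $B$ be a Borel set with $\beta=P(Y\in B)<1$. If the kernel $\tilde g$ has the distribution of $Y$ given $Y\notin B$, then
$$\rho(U_n(\tilde g))\le R+\tau\beta.\tag{13}$$
To see this for $\beta>0$, attach a uniform component $s_i$ to each observation. Let $g=\tilde g$ when $\max_{i\le k}s_i^k\le1-\beta$. Otherwise let $g$ equal a kernel that does not involve the $s_i$ and has the distribution of $Y$ given $Y\in B$. Then $g$ has the distribution of $Y$, and
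$$P(U_n(g)\ne U_n(\tilde g))\le1-(1-\beta)^\tau\le\tau\beta .$$

Next attach to each observation a uniform component and an independent copy of $Y$. Let $g$ return the copy of $Y$ belonging to the argument with the smallest uniform component. Then
$$U_n(g)=\sum_rw_rY_r,\qquad w_r=M^{-1}\binom{n-r}{k-1}\le\tau^{-1},$$
where the $Y_r$ are independent copies of $Y$. Since $\sum rw_r=(n+1)/(k+1)\le\tau$, the indices $r\le2\tau$ carry at least half the weight. Hence $\sum w_r^2\ge1/(8\tau)$.

Let $Y'$ be an independent copy of $Y$. Symmetrization and Lemma 1(c) give
$$CR\ge\sum_r\rho\big(w_r(Y-Y')\big)\ge\sum_r(\tau w_r)^2\rho\Big(\frac{Y-Y'}\tau\Big)\ge\frac\tau8\,\rho\Big(\frac{Y-Y'}\tau\Big).$$
By Fubini's theorem, some real number $y$ satisfies
$$\tau\rho\big((Y-y)/\tau\big)\le CR.\tag{14}$$

Take $B=\{x:|x-y|>\tau\}$ in (13). By (14), $\tau\beta\le CR$ and $\operatorname{Var}\tilde g\le C\tau R$. Thus $\rho(U_n(\tilde g))\le CR$ and, by (3), $\operatorname{Var}U_n(\tilde g)\le CR$. Since $R$ is small, these two bounds force $(E\tilde g)^2\le CR$. Consequently
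$$\tau\rho(Y/\tau)\le\tau\beta+\tau^{-1}E\tilde g^2\le CR .$$
So (14) also holds with $y=0$. Repeating the argument for that value gives
$$\big[E(Y;|Y|\le\tau)\big]^2+\tau^{-1}E(Y^2;|Y|\le\tau)+\tau P(|Y|>\tau)\le CR.\tag{15}$$

It remains to bound the last term of $\Theta_n$. Let $H$ be the quantile function of $Y$ given $Y\ge-\tau$, and now take $\tilde g(z)=H(\{z_1+\dots+z_k\})$. By (13) and (15), $\rho(U_n(\tilde g))\le CR$. By (3) and (15), $E\,U_n(\tilde g1\{|\tilde g|\le\tau\})^2\le CR$. Hence $X=U_n(\tilde g1\{\tilde g>\tau\})$ satisfies $\rho(X)\le CR$.

The summands of $X$ are nonnegative and pairwise independent. Lemma 1(b) therefore gives
$$1\wedge E(Y\wedge M;Y>\tau)\le3E(1\wedge X)\le C\sqrt R .$$
The same argument applies to $-Y$, which has the same value of $R$. Together with (15), this proves $\Theta_n\le C\sqrt R$. □

Condition (1) uses only the marginal distributions of the absolute values of the kernel. To find the best condition of that kind, collect equal terms and write
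$$v_n-u_n=\sum_{\mathbf i}c_{\mathbf i}\psi_n(Z_{\mathbf i}),\qquad\mathbf i=(i_1\le\dots\le i_k).$$
If the entries of $\mathbf i$ are distinct, $c_{\mathbf i}=-(1-p_k)/M$. Otherwise $c_{\mathbf i}$ is $n^{-k}$ times the number of distinct rearrangements of $\mathbf i$.

**Theorem 3** *Let $2\le k\le n$, $a>0$ and $\Xi_n=\sum_{\mathbf i}E\big(1\wedge a|c_{\mathbf i}\psi_n(Z_{\mathbf i})|\big)$. Then $E(1\wedge a|v_n-u_n|)\le\Xi_n$. Conversely, there is a kernel $\psi_n^*$ such that $|\psi_n^*|$ and $|\psi_n|$ have the same distribution at each index tuple and*
$$E(1\wedge a|v_n^*-u_n^*|)\ge(1\wedge\Xi_n)/3 .$$

*Proof* The upper bound is subadditivity. The distribution of $|\psi_n(Z_{\mathbf i})|$ depends only on the unordered list $\nu$ of multiplicities in $\mathbf i$. Let $H_\nu$ be its quantile function, with $H_\nu(0)=0$. If the entries of $z\in[0,1]^k$ have multiplicities $\nu$, put
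$$\psi_n^*(z)=\pm H_\nu(\{z_1+\dots+z_k\}),$$
taking the minus sign exactly when the entries are distinct. The terms of $v_n^*-u_n^*$ are then almost surely nonnegative. By Lemma 1(d) they are pairwise independent and have the required distributions. Lemma 1(b) completes the proof. □

Take $a=\sqrt n$. Since $\sum|c_{\mathbf i}|=2(1-p_k)\le k^2/n$, we obtain $u_n-v_n=o_p(n^{-1/2})$ for any sequence of orders, provided that
$$\max_{\mathbf i}E|\psi_n(Z_{\mathbf i})|=o(\sqrt n/k^2).$$
This contains the theorem based on (1), and for bounded first moments it gives the range $k=o(n^{1/4})$.

For fixed $k$ there are $O(n^k)$ coefficients of size $O(n^{-k-1})$. For each $d<k$, the tuples with $d$ distinct indices supply $O(n^d)$ coefficients of size $O(n^{-k})$. The refinement quoted after (1) thus also implies $\Xi_n\to0$. So does
$$\max_{\mathbf i}E|\psi_n(Z_{\mathbf i})|^q=o\big(n^{q(k+1/2)-k}\big)\quad\text{for some }0<q\le1,$$
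because $1\wedge x\le x^q$. In particular, bounded moments of any order above $2k/(2k+1)$ suffice. For a kernel that does not depend on $n$, the same exponent comes from the Marcinkiewicz law for U statistics (Giné and Zinn 1992).

## 3 Two applications in regression models

Consider i.i.d. observations $Z_i=(x_i,y_i)$ from the model $y_i=m(x_i)+\varepsilon_i$. We use the following assumptions.

A1. The real regressor $x_i$ has a density. The error $\varepsilon_i$ is independent of $x_i$, symmetric about zero and not almost surely zero. The model does not depend on $n$.

A2. $K$ is measurable, even and bounded, with bounded support and $K(0)\ne0$. Also $0<h_n\to0$.

A3. The regressor takes values in $[0,1]$, where its density is at least $b>0$. The function $m$ is Lipschitz and $E\varepsilon_i^2<\infty$.

Constants in this section may depend on the model and on $K$, but not on $n$ or $k$.

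### 3.1 Smoothing the regression errors

The statistic $T_n$ of Sect. 1 is the V statistic with kernel
$$\psi_n(Z_1,Z_2)=\frac1{2h_n}K\Big(\frac{x_1-x_2}{h_n}\Big)(\varepsilon_1+\varepsilon_2).$$
The corresponding $u_n$ is its leave-one-out version.

**Theorem 4** *Under A1 and A2, $\sqrt n(v_n-u_n)=o_p(1)$ if and only if*
$$nE\Big(1\wedge\frac{\varepsilon_1^2}{n^3h_n^2}\Big)\to0.\tag{16}$$

*Proof* Put $\xi_i=\varepsilon_i/(n^{3/2}h_n)$ and $w_{ij}=K(0)-K((x_i-x_j)/h_n)$. Then
$$\sqrt n\,\delta_n(Z_1,Z_2)=\frac n2w_{12}(\xi_1+\xi_2),$$
and (16) says that $n\rho(\xi_1)\to0$.

If (16) holds, take $G_n=\{|\xi_1|\le1,|\xi_2|\le1\}$ in Corollary 1. Condition (i) follows from the union bound. The truncated kernel $\sqrt n\,\delta_n1_{G_n}$ has mean zero and second moment at most $Cn^2\rho(\xi_1)=o(n)$, which gives (ii).

Conversely, write
$$\sqrt n(v_n-u_n)=\sum_i\bar w_i\xi_i,\qquad\bar w_i=\frac1{n-1}\sum_{j\ne i}w_{ij}.$$
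We have $E|\bar w_i-K(0)|\le CP(|x_1-x_2|\le Ch_n)\to0$. With probability tending to one, at least half of the $|\bar w_i|$ therefore exceed $|K(0)|/2$. Lemma 1(c), applied conditionally on the regressors, gives $\rho(\sqrt n(v_n-u_n))\ge c(1\wedge n\rho(\xi_1))$ for large $n$. □

When the variance is finite, (16) is equivalent to $nh_n\to\infty$. When $P(|\varepsilon_1|>t)$ is of exact order $t^{-\alpha}$ with $0<\alpha<2$, it is equivalent to $n^{3/2-1/\alpha}h_n\to\infty$. In that case admissible bandwidths exist precisely when $\alpha>2/3$.

### 3.2 Bagging the nearest neighbor estimator

Fix $x_0\in[0,1]$. Let $\psi_n$ return the response of the argument whose regressor is closest to $x_0$, averaging over ties. Then $v_n$ and $u_n$ are the bagged nearest neighbor estimators of $m(x_0)$, with subsamples of size $k$ drawn with and without replacement (see Biau, Cérou and Guyader 2010).

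**Theorem 5** *Assume A1 and A3, and let $2\le k=k_n\le n$. Then $\sqrt n(v_n-u_n)=o_p(1)$ if and only if $k=o(n^{2/3})$.*

*Proof* Order $Z_1,\dots,Z_k$ by the distance of their regressors from $x_0$. By (2),
$$\delta_n=\sum_{r=2}^k\gamma_r(y_{(r)}-y_{(1)}),$$
where $\gamma_r$ is the probability that $r$ is the smallest element of a uniformly chosen $D$-subset of $[k]$.

Let $D_i$ be the number of distinct values among the first $i$ of the draws that define $D$. Given these draws, the next one is a repeat with probability $D_i/n$. Since $k-D$ counts the repeats and $D\ge D_i$,
$$\sum_r(r-1)\gamma_r=E\frac{k-D}{D+1}\le\sum_{i=1}^{k-1}E\frac{D_i}{n(D_i+1)}\le\frac kn .$$
Minkowski's inequality gives $E\delta_n^2\le C(k/n)^2$. Comparison with uniform order statistics gives $E|x_{(r)}-x_0|\le r/(b(k+1))$, so that $|E\delta_n|\le C/n$. With $Y=\sqrt n\,\delta_n$ in Theorem 2,
$$\Theta_n\le|EY|+2\tau^{-1}EY^2\le C\big(n^{-1/2}+k^3/n^2\big).$$
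This proves sufficiency.

For necessity, order the whole sample in the same way and write $v_n-u_n=\sum_{r=1}^ne_ry_{(r)}$, where the $e_r$ are nonrandom. Let $l=\lfloor n/k\rfloor$. The probabilities that a subsample misses the first $l$ observations, with and without replacement, are $(1-l/n)^k\ge1/4$ and $\binom{n-l}k/M$. The ratio of the second to the first is either zero or
$$\prod_{i=0}^{k-1}\Big(1-\frac{li}{(n-l)(n-i)}\Big)\le\exp\Big(-\frac{lk(k-1)}{2n^2}\Big)\le e^{-k/(8n)} .$$
Hence $|\sum_{r\le l}e_r|\ge k/(64n)$. By the Cauchy–Schwarz inequality, $\sum e_r^2\ge c(k/n)^3$.

Given the regressors, $\sqrt n(v_n-u_n)=\mu+X$, where $\mu$ is a constant and $X=\sqrt n\sum e_r\varepsilon_{(r)}$ is symmetric. Since $2X=(\mu+X)-(\mu-X)$, we have $\rho(X)\le4\rho(\mu+X)$. Lemma 1(c) and the bound $\rho(t\varepsilon_1)\ge(1\wedge t^2)\rho(\varepsilon_1)$ now yield
$$\rho\big(\sqrt n(v_n-u_n)\big)\ge c\,(1\wedge k^3/n^2),$$
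which proves necessity. □

## 4 Conclusion

For i.i.d. observations and fixed order, the moment condition of Martins-Filho and Yao (2006) can be replaced by a condition that is necessary and sufficient, at every rate and for arbitrary symmetric kernels depending on $n$. For growing order, our two conditions are best possible given the marginal distributions that they use. They need not be necessary for an individual sequence of kernels, and we have not obtained a general criterion of that kind when $k\to\infty$.

## References

Biau, G., Cérou, F., Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *Journal of Machine Learning Research*, *11*, 687–712.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, *20*, 335–402.

Bönner, N., Kirschner, H.-P. (1977). Note on conditions for weak convergence of von Mises' differentiable statistical functions. *The Annals of Statistics*, *5*, 405–407.

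Giné, E., Latała, R., Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* (pp. 13–38). Boston: Birkhäuser.

Giné, E., Zinn, J. (1992). Marcinkiewicz type laws of large numbers and convergence of moments for U-statistics. In *Probability in Banach Spaces 8* (pp. 273–291). Boston: Birkhäuser.

Giné, E., Zinn, J. (1994). A remark on convergence in distribution of U-statistics. *The Annals of Probability*, *22*, 117–125.

Gnedenko, B. V., Kolmogorov, A. N. (1954). *Limit distributions for sums of independent random variables*. Cambridge, MA: Addison-Wesley.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, *19*, 293–325.

Klass, M. J., Nowicki, K. (1997). Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized U-statistics. *The Annals of Probability*, *25*, 1471–1501.

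Latała, R., Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *The Annals of Probability*, *28*, 1908–1924.

Lee, T.-Y., Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *The Annals of Probability*, *26*, 1855–1873.

Martins-Filho, C., Yao, F. (2006). A note on the use of V and U statistics in nonparametric models of regression. *Annals of the Institute of Statistical Mathematics*, *58*, 389–406.

RoyChowdhury, A., Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Rzeszut, M. (2019). Weighted and multivariate Johnson–Schechtman inequalities with application to interpolation theory. arXiv:1906.01448.

Serfling, R. J. (1980). *Approximation theorems of mathematical statistics*. New York: Wiley.

Shieh, G. S. (1994). Infinite order V-statistics. *Statistics & Probability Letters*, *20*, 75–80.

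Yao, F., Martins-Filho, C. (2015). An asymptotic characterization of finite degree U-statistics with sample size-dependent kernels: applications to nonparametric estimators and test statistics. *Communications in Statistics – Theory and Methods*, *44*, 3251–3265.

Zhang, C.-H. (1999). Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized U-statistics. *The Annals of Probability*, *27*, 432–453.

Zhou, Z., Mentch, L., Hooker, G. (2021). V-statistics and variance estimation. *Journal of Machine Learning Research*, *22*. arXiv:1912.01089.
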